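# When Two Checkpoints Suffice: Provably Optimal Data-Free Pruning of Experts in Fine-tuned Sparse Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The experts of a mixture-of-experts (MoE) model can be pruned without data by comparing the routers before and after fine-tuning. The existing guarantee for this idea concerns one layer with expert-choice routing and binary labels generated by orthonormal patterns. We identify a more general mechanism: stochastic gradient descent (SGD) writes a random sketch of the experts into the weights. For all sets of experts simultaneously, the squared length of the *sum* of their router displacements estimates the damage of pruning that set, where damage is a gradient-weighted change of the layer's output. This holds in a layer of any network, with token-choice routing, any loss, and jointly trained weights.

Minimizing this length is within a factor $1+O(\varepsilon)$ of the best choice of experts, up to a small additive error, once the effective dimension $D$ of the gradients exceeds about $(k+R)/\varepsilon^2$. Here $k$ is the number of experts and $R$ is the accumulated signal-to-noise ratio of the run. If the run is $\Lambda$ times too long for this condition, the same rule loses a factor $O(\Lambda^2)$. Neither restriction can be removed. In the worst case, every rule that sees only the two checkpoints loses a factor $\Omega(\Lambda^2)$ on long runs and $e^{\Omega(k/D)}$ in low dimension.

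## 1 Introduction

Large pre-trained models are usually deployed after fine-tuning on a narrower task. When the model is a sparse MoE (Shazeer et al., 2017; Riquelme et al., 2021; Fedus et al., 2022), most of its parameters belong to experts. All of them stay in memory even if the task needs only a few. Expert pruning aims to remove the others.

Most pruning methods run the model on a calibration set. Chowdhury et al. (2024) found that this can be unnecessary. They prune the experts whose router norm grew least during fine-tuning, which requires only two checkpoints. They prove that this is safe for a single layer with expert-choice routing, when the tokens are orthonormal patterns, one pattern determines a binary label, and the useful experts grow far beyond their pre-trained size.

Their experiments, and those of Janati et al. (2026), use deep models with token-choice routing on natural data, which that theorem does not cover. It is also unknown whether a rule of this kind can compete with one that sees the data. This leaves a basic question:

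> *How much do two checkpoints reveal about which experts can be pruned, and what is the best way to read it?*

Our answer rests on an identity. The sum of the router gradients over a set of experts equals the token times the first-order loss change from pruning the whole set, weighted by the surviving gate mass. Different tokens are nearly orthogonal in high dimension, so SGD accumulates these changes in squares, without cancellation. The contributions are as follows.

**1. A data-free rule that competes with the best set of experts.** We prune the set whose router displacements have the shortest sum. After a short run, this rule is nearly optimal at every pruning ratio (Theorem 4.5). After a run of any length, a short sum still certifies small damage (Theorem 4.7). We need no label model, convexity, linearization, or assumption on how the experts specialize. The analysis also shows what the change of the router norm measures (Corollary 4.6).

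**2. Matching limits for all rules.** The optimal competitive ratio on long runs is $\Theta(\Lambda^2)$, and a constant ratio requires dimension $\Omega(k)$ (Theorem 4.9). These lower bounds allow unlimited computation on both complete checkpoints.

**Scope.** The guarantees concern damage averaged over the run or over its last steps. For a layer followed by an affine readout, Corollary 4.8 converts damage into prediction change and test error. For an interior layer, damage is a first-order measure of the change in loss. We do not treat re-routing after pruning, auxiliary routing losses, or adaptive optimizers on the weights being read. The paper contains no experiments.

## 2 Related Works

**Pruning experts with data.** Lu et al. (2024) search for the subset of experts with the least reconstruction error. Lasby et al. (2026) and Tseng et al. (2026) minimize upper bounds on this error, the latter through a quadratic program that accounts for interactions between experts. Song and Zheng (2026) study deletion followed by renormalization, one of the two operations used here. Squared first-order loss changes are an established measure of importance (Molchanov et al., 2019). These methods all require data. We show when checkpoints can replace it.

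**Pruning experts from weights.** The closest work is Chowdhury et al. (2024), to whom the idea of reading importance from the change of the routers is due. Chowdhury et al. (2026) extend that analysis to quantization in a similar data model. Janati et al. (2026) obtain useful rankings for language models by adapting only the routers, and note that the existing theorem does not cover this. Our results allow router-only training, though not their optimizer or their re-routing. Liu et al. (2026) score experts from a single checkpoint, without reference to a task. Liao and Kyrillidis (2025) prove a pruning guarantee for soft routing in a teacher–student model. We know of no earlier competitive guarantee or minimax lower bound for rules based on two checkpoints.

**Second-order information in weight updates.** Hameed et al. (2026) and Xu et al. (2026) estimate activation covariances from Gram matrices of weight differences for model merging. Our output signature is a statistic of the same kind. The bound of Hameed et al. contains a cross-term error that they measure experimentally, and Lemma 4.4 controls the analogous term for SGD. That lemma is a version of the embedding of Johnson and Lindenstrauss (1984) in which the projection and the projected data both depend on the past. Pinelis (1994) gives upper tails for norms of martingales; we also need lower tails and must allow drift. Pythagorean growth of the norm is known to be exact for scale-invariant weights (Arora et al., 2019), but routers are not scale-invariant.

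## 3 Method

### 3.1 The Mixture-of-Experts Architecture

Consider one MoE layer inside an arbitrary network. On an example $z$, it receives tokens $x_1,\dots,x_n\in\mathbb R^d$. Expert $s\in[k]$ has a router $w_s\in\mathbb R^d$ and computes $E_s(x)=W_sh_s(x)$, where $h_s$ is any feature map and $W_s$ is the output matrix.

For token $j$, the routing rule supplies a selected set $J_j$ and a nonempty normalization set $I_j\supseteq J_j$. The gates and the output are

$$
G_j^{(s)}=\frac{\mathbf 1\{s\in I_j\}\,e^{\langle w_s,x_j\rangle}}{\sum_{i\in I_j}e^{\langle w_i,x_j\rangle}},\qquad f_j=\sum_{s\in J_j}G_j^{(s)}E_s(x_j).
$$

Taking $I_j=J_j$ gives token-choice routing normalized over the top $l$ experts. Taking $I_j=[k]$ gives the gating of V-MoE (Riquelme et al., 2021), Switch (Fedus et al., 2022), and the expert-choice routing of Zhou et al. (2022). As usual, backpropagation treats both sets as constants. We write $\ell$ for the loss and $\delta_j=\partial\ell/\partial f_j$.

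### 3.2 Expert Pruning Method from Two Checkpoints

Superscripts $(0)$ and $(T)$ denote any two checkpoints of a run. We attach a *signature* $v_s$ to each expert. There are two versions, each matched to a pruning operation. Both operations keep the sets $J_j$ unchanged, so they reduce computation as well as memory.

**Router signature.** Let $v_s=w_s^{(T)}-w_s^{(0)}$. Pruning a set $P$ removes its experts and renormalizes the surviving gates:

$$
m_j=\sum_{s\notin P}G_j^{(s)},\qquad f_j^P=\frac1{m_j}\sum_{s\in J_j\setminus P}G_j^{(s)}E_s(x_j),
$$

with $f_j^P=0$ if $m_j=0$.

**Output signature.** Let $v_s=(W_s^{(T)}-W_s^{(0)})\,W_s^{(0)\top}$. Pruning sets the outputs of the experts in $P$ to zero, as in Chowdhury et al. (2024). With the output matrices of the first checkpoint, the removed part is

$$
e_j(P)=\sum_{s\in J_j\cap P}G_j^{(s)}W_s^{(0)}h_s(x_j).
$$

For this signature the gates may be arbitrary, including a softmax over tokens.

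**The rule.** Let $\mathcal P$ be a family of candidate sets, such as all sets of a given size. Prune

$$
\hat P\in\arg\min_{P\in\mathcal P}\|v(P)\|,\qquad v(P):=\sum_{s\in P}v_s. \tag{1}
$$

Matrices carry the Frobenius norm and inner product. Problem (1) is a binary quadratic program in the $k\times k$ Gram matrix of the signatures. Our estimates hold for all candidates at once, so they also apply to sets found by approximate search.

## 4 Theoretical Guarantees of the Expert Pruning Method

### 4.1 Key Theoretical Findings

**(I) Fine-tuning embeds the experts in a Euclidean space.** Sums of signatures correspond to sets of experts, and squared lengths correspond to damage. This includes cancellations between experts, which single-expert damages cannot detect.

**(II) Small movement remains a certificate after any amount of training.** The noise of the last steps is nearly orthogonal to the earlier displacement, so the earlier displacement cannot cancel it.

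**(III) Long runs lose information in two ways.** The router of a busy expert reaches equilibrium and understates its damage by a factor $\Lambda$. The router of a rarely used expert can drift and overstate its damage by a factor $\Lambda$. No rule can tell the two apart.

### 4.2 The Analysis Setup

**Training method.** Examples $z_1,\dots,z_T$ are drawn independently from the task distribution. The gradient on $z_t$ is evaluated at parameters $\theta_t$ that depend only on the past. We write $\mathbb E_t$ for expectation given that past.

The weights used in the signature change in total by $-\eta\sum_t\nabla\ell(\theta_t;z_t)$. This includes minibatch SGD, with $\eta$ equal to the learning rate divided by the batch size. All other weights may be frozen or trained by any algorithm.

**The damage of pruning.** At $(\theta_t,z_t)$, define

$$
X_t(P)=\begin{cases}\sum_j m_j\langle\delta_j,\,f_j-f_j^P\rangle\,x_j&\text{(router signature)},\\[2pt] \sum_j\delta_j\,e_j(P)^\top&\text{(output signature)}.\end{cases} \tag{2}
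$$

The *damage* of $P$ is $Q_t(P)=\mathbb E_t\|X_t(P)\|^2$, and its average is $\bar Q(P)=\frac1T\sum_tQ_t(P)$. These are population quantities.

For routers, with one unit token or with orthonormal tokens in each example,

$$
Q_t(P)=\mathbb E_t\sum_jm_j^2\langle\delta_j,f_j-f_j^P\rangle^2 .
$$

This is the squared first-order loss change per token, weighted by the surviving gate mass. For the output signature in a model that sums its output tokens, all $\delta_j$ equal one vector $\delta$, and $Q_t(P)=\mathbb E_t\|\delta\|^2\|\sum_je_j(P)\|^2$.

**The data model.** We assume only that the vectors in (2) are bounded and do not concentrate along a fixed direction.

**Assumption 4.1.** There are $A,D>0$ and $\nu\ge0$ such that, for all $t$, all $P\in\mathcal P$ and all unit $u$,

$$
\|X_t(P)\|\le A,\qquad \mathbb E_t\langle u,X_t(P)\rangle^2\le\frac{Q_t(P)+\nu A^2}{D}.
$$

We call $D$ the effective dimension. Whether the assumption holds at step $t$ is determined by $\theta_t$. By replacing $X_t$ with zero at steps where it fails, all results below remain valid on the event that it never fails.

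**The signal of a run.** Let $\rho_t\in[0,1]$ be the least number such that

$$
|\mathbb E_t\langle u,X_t(P)\rangle|\le\rho_t\big(\mathbb E_t\langle u,X_t(P)\rangle^2\big)^{1/2}\quad\text{for all }u\text{ and }P\in\mathcal P .
$$

Put $R=\sum_t\rho_t^2$. This quantity is random and is always at most $T$.

**Lemma 4.2 (Bounds on dimension and signal).**

(i) Let $\Pi$ project onto the span of the example's tokens (router signature) or of its vectors $\delta_j$ (output signature). Suppose $\|X_t(P)\|\le A$ and $\mathbb E_t(D\|\Pi u\|^2-1)_+\le\nu$ for all unit $u$. Then Assumption 4.1 holds.

(ii) Suppose $n=1$, $\|x\|=1$, and $\mathbb E_te^{d_0\langle u,x\rangle^2}\le2$ for all unit $u$. For $T\ge3$, the condition on $\Pi$ in (i) holds for routers with $D=d_0/\log T$ and $\nu=1/T$.

(iii) Let $r$ be the gradient of the loss with respect to the network's prediction. If $\mathbb E_t[rr^\top\mid\text{input}]\succeq\sigma^2I$, then $\rho_t^2\le\mathbb E_t\|\mathbb E_t[r\mid\text{input}]\|^2/\sigma^2$.

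By (ii), sub-Gaussian tokens give $D=\Omega(d/\log T)$ whatever the labels, experts and routing are. By (iii), for the loss $\frac12\|\hat y-y\|^2$, $R$ is at most $2/\sigma^2$ times the cumulative excess risk. A model that is already good can therefore see many more than $D$ examples while keeping $R\ll D$.

In the model of Chowdhury et al. (2024), one fixed pattern occurs in every example of a class. Their theorem treats that concentrated regime and is not a special case of ours.

**Notation.** Fix a failure probability $p\in(0,1)$ and set

$$
N=\lceil\log_2T\rceil+1,\qquad L=\log\frac{8N^2|\mathcal P|}{p},\qquad C_0=50,\qquad c_0=\frac1{8C_0^2}.
$$

Even when $\mathcal P$ contains all subsets, $L=O(k+\log\log T+\log(1/p))$. The constants are not optimized.

### 4.3 Main Results of Expert Pruning

Two lemmas lead to the upper bounds. The first is exact, although pruning is a large change to the layer.

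**Lemma 4.3 (Signatures record the effect of pruning).** For both signatures and every $P$, $v(P)=-\eta\sum_tX_t(P)$.

**Lemma 4.4 (Pythagorean law).** Suppose Assumption 4.1 holds. Fix $P\in\mathcal P$, a block $\mathcal I$ of consecutive steps, and a vector $w$ determined before the block begins. Let

$$
V=\sum_{t\in\mathcal I}Q_t(P),\qquad R_{\mathcal I}=\sum_{t\in\mathcal I}\rho_t^2,\qquad \Xi=\sqrt{\frac{(L+R_{\mathcal I})(V+\nu A^2|\mathcal I|)}{D}}+AL .
$$

With probability at least $1-p/(2|\mathcal P|)$,

$$
\Big|\,\big\|w+\textstyle\sum_{t\in\mathcal I}X_t(P)\big\|-\sqrt{\|w\|^2+V}\,\Big|\le C_0\Xi .
$$

The error in Lemma 4.4 does not depend on $w$. We will take $w$ to be zero, a pre-trained router, and the entire earlier displacement.

**Theorem 4.5 (Two checkpoints determine the damage of every set).** Suppose Assumption 4.1 holds, and let

$$
\varepsilon=C_0\sqrt{\frac{L+R}{D}},\qquad \chi=A\Big(\varepsilon\sqrt\nu+\frac{C_0L}{\sqrt T}\Big).
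$$

With probability at least $1-p$, every $P\in\mathcal P$ satisfies

$$
\Big|\frac{\|v(P)\|}{\eta\sqrt T}-\sqrt{\bar Q(P)}\Big|\le\varepsilon\sqrt{\bar Q(P)}+\chi. \tag{3}
$$

On the same event, if $\varepsilon\le1/2$, rule (1) satisfies

$$
\sqrt{\bar Q(\hat P)}\le(1+4\varepsilon)\min_{P\in\mathcal P}\sqrt{\bar Q(P)}+4\chi .
$$

The comparison is with the best set chosen with full knowledge of the task distribution. For sub-Gaussian tokens and constant $p$, dimension $d=\tilde O((k+R)/\varepsilon^2)$ suffices, and then $\chi=\tilde O(Ak/\sqrt T)$. The $kd$ numbers in the router difference thus estimate all $2^k$ damages.

**Corollary 4.6 (What the router norm measures).** Suppose Assumption 4.1 holds for routers and $\mathcal P$ contains the singletons. With probability at least $1-p$, for every $s$,

$$
\Big|\,\|w_s^{(T)}\|-\sqrt{\|w_s^{(0)}\|^2+\eta^2T\,\bar Q(\{s\})}\,\Big|\le\eta\sqrt T\Big(\varepsilon\sqrt{\bar Q(\{s\})}+\chi\Big).
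$$

For routers of equal initial norm, the score $\|w_s^{(T)}\|-\|w_s^{(0)}\|$ of Chowdhury et al. is therefore an increasing function of the damage of pruning expert $s$, up to the stated error. This supports their score under token-choice routing with general labels. When $\chi$ is negligible, the bound is informative once the displacement is large compared with $\varepsilon\|w_s^{(0)}\|$. Rule (1) has no such requirement.

We now allow runs with $R\gg D$. Fix $\Lambda\ge1$ and put $T'=\lceil T/\Lambda\rceil$. Over the last $T'$ steps, let $Q^{\rm last}(P)$ be the average of $Q_t(P)$ and let $R^{\rm last}$ be the sum of $\rho_t^2$. We say the run has *effective length at most $\Lambda$* if

$$
R\le c_0\Lambda D\qquad\text{and}\qquad R^{\rm last}\le c_0D .
$$

When $L\le c_0D$, every run satisfies this with $\Lambda=\max\{1,2T/(c_0D)\}$, because $\rho_t\le1$.

**Theorem 4.7 (Runs of any length).** Suppose Assumption 4.1 holds and $L\le c_0D$. With probability at least $1-p$, both statements below hold.

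(i) If $R^{\rm last}\le c_0D$, then every $P\in\mathcal P$ satisfies

$$
\sqrt{Q^{\rm last}(P)}\le\frac{2\|v(P)\|}{\eta\sqrt{T'}}+A\Big(\sqrt\nu+\frac{2C_0L}{\sqrt{T'}}\Big).
$$

(ii) If the run has effective length at most $\Lambda$, then

$$
\sqrt{Q^{\rm last}(\hat P)}\le\Lambda\Big(3\min_{P\in\mathcal P}\sqrt{\bar Q(P)}+2A\sqrt\nu+\frac{4C_0AL}{\sqrt T}\Big).
$$

Part (i) places no condition on the signal before the last $T'$ steps, so it allows arbitrary feature learning earlier in the run. Part (ii) gives the competitive ratio $O(\Lambda^2)$ in damage. The rule does not need to know $\Lambda$ or $D$.

The next result connects damage to generalization. Suppose the prediction is $\hat y=\hat y_0+H\sum_jf_j$, where $\hat y_0$ and $H$ may depend on the input but not on the layer's output. Let $r=\nabla_{\hat y}\ell$, and let $\mathcal E_t(P)$ be the mean squared change of $\hat y$ when $P$ is pruned from $\theta_t$.

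**Corollary 4.8 (Prediction change and test error).**

(i) *Router signature.* Suppose the Gram matrix of each example's tokens is at least $\lambda I$, all $m_j\ge\kappa$, and $\mathbb E_t[rr^\top\mid\text{input}]\succeq\sigma^2I$. Then $\mathcal E_t(P)\le nQ_t(P)/(\lambda\kappa^2\sigma^2)$. If also $n=1$, $\|x\|=1$ and $\mathbb E_t[rr^\top\mid\text{input}]\preceq K\sigma^2I$, then $Q_t(P)\le K\sigma^2\mathcal E_t(P)$.

(ii) *Output signature.* Suppose $H=I$, only the output matrices are trained, and $\sigma^2\le\mathbb E_t[\|r\|^2\mid\text{input}]\le K\sigma^2$. Let $\mathcal E(P)$ be the mean squared prediction change for the first checkpoint. Then $\sigma^2\mathcal E(P)\le Q_t(P)\le K\sigma^2\mathcal E(P)$ for every $t$, every $n$ and every routing rule.

(iii) In classification, for any $\gamma>0$, the test error after pruning $P$ from $\theta_t$ is at most $\Pr[\text{unpruned margin}\le\gamma]+2\mathcal E_t(P)/\gamma^2$.

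Label noise is not required. The linear loss $1-y\hat y$ used by Chowdhury et al. has $\sigma=K=1$. Its multi-class version $1-\hat y_y$ has $\sigma=K=1$ in (ii), so Theorem 4.5 then concerns the true prediction change of one fixed model. For that loss, Lemma 4.2(i) applies with $\nu=D\max_c\Pr[y=c]$, whatever the distribution of the inputs.

The factor $\kappa$ in (i) matters. If $I_j=[k]$ and each token's routing values span a range of at most $B$, one can take $\kappa=(1-|P|/k)e^{-B}$. If $I_j=J_j$, the router signature does not see tokens whose selected experts are all pruned. The output signature does see them, and is the appropriate choice in that case.

Finally, we show that the requirements of Theorems 4.5 and 4.7 are necessary. A *checkpoint rule* is any randomized map from the two complete checkpoints and the training hyperparameters to a set $\tilde P\in\mathcal P$.

**Theorem 4.9 (Limits of all checkpoint rules).** Let $d\ge2$. For each part below there are a layer, hyperparameters $\eta,T$, and a family of tasks with the stated property. In both parts $n=1$, only the routers are trained, $D=d/2$, and $\nu=0$.

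(a) *Low dimension.* Let $k\ge40$ be even, and let $\mathcal P$ consist of the sets of size $k/2$. Assumption 4.1 holds and $R=0$ for every task. Every checkpoint rule has a task on which, with probability at least $1/2$,

$$
\min_tQ_t(\tilde P)\ge\tfrac13e^{k/(16d)}\min_{P\in\mathcal P}\max_tQ_t(P).
$$

(b) *Long runs.* Let $\Lambda\ge3200/c_0$. The layer has four experts and top-2 token-choice routing, and $\mathcal P$ consists of the singletons. Every checkpoint rule has a task on which, with probability at least $0.4$, Assumption 4.1 holds at every step, the run has effective length at most $\Lambda$, and

$$
\min_tQ_t(\tilde P)\ge c\Lambda^2\min_{P\in\mathcal P}\max_tQ_t(P),
$$

where $c>0$ is an absolute constant. Here $T$ is polynomial in $d$ and $\Lambda$.

In both constructions, the sampling term $A^2L^2/T$ is negligible compared with the optimal damage, and $Q_t$ is within constant factors of the true prediction change. For constant $p$, the condition $L\le c_0D$ holds in (b) once $d$ exceeds a constant times $\log\log\Lambda$. Hence rule (1) has the minimax competitive ratio $\Theta(\Lambda^2)$.

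## 5 Conclusion

Fine-tuning leaves a sketch of the pruning problem in the weights. When the gradients have enough effective dimension relative to the number of experts and the signal of the run, this sketch identifies a nearly optimal set of experts without data. On longer runs the competitive ratio grows quadratically, and no rule based on two checkpoints does better. The results also favor comparing two late, nearby checkpoints when these are available, since only the signal between them enters the bounds. Adaptive optimizers, re-routing, and interactions between pruned layers remain open.

## Appendix A. Preliminaries

We use four standard facts.

1. **Freedman (1975).** For martingale differences with $|d_t|\le B$ and any $v,L>0$, the probability that some $t$ has both $\sum_{i\le t}d_i\ge\sqrt{2vL}+2BL/3$ and $\sum_{i\le t}\mathbb E_id_i^2\le v$ is at most $e^{-L}$.
2. **Hoeffding (1963).** A sum of $m$ draws without replacement from a balanced list of signs exceeds $a$ in absolute value with probability at most $2e^{-a^2/(2m)}$.
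3. **Fano's inequality.** If an event has probability at most $q<1$ under a law $\mathbb P_0$, its probability under $\mathbb P$ is at most $(\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2)/\log(1/q)$.
4. **Gaussian comparison.** The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is $O(\|\Sigma-I\|_F)$, by Pinsker's inequality.

**Lemma A.1.** For at most $T$ martingale differences with $|d_t|\le B$, and for $L\ge1$, with probability at least $1-2Ne^{-L}$,

$$
\max_t\Big|\sum_{i\le t}d_i\Big|\le2\sqrt{L\textstyle\sum_i\mathbb E_id_i^2}+3BL .
$$

*Proof.* Apply Freedman's inequality to both signs, with $v=2^iB^2$ for $0\le i<N$. The total conditional variance is at most $TB^2$. The smallest of these values of $v$ that bounds it is at most $B^2+2\sum_i\mathbb E_id_i^2$. The claim follows from $\sqrt{2L}+2L/3\le3L$. ∎

The next lemma is a simple case of known results on images of measures (Alexandrova et al., 1999).

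**Lemma A.2.** Let $Z$ be a standard Gaussian vector. Suppose maps $F_i$ converge in $C^1$ on compact sets to a surjective linear map $F$. Then $F_i(Z)\to F(Z)$ in total variation.

*Proof.* Choose a linear map $F'$ such that $(F,F')$ is invertible, and put $\Psi_i=(F,F')^{-1}\circ(F_i,F')$. Then $F_i=F\circ\Psi_i$, and $\Psi_i$ tends to the identity in $C^1$ on every ball.

Fix a radius $a>1$. For large $i$, $\Psi_i$ is a diffeomorphism on the ball of radius $a$, and its image contains the ball of radius $a-1$. By change of variables, the law of $\Psi_i(Z)$ dominates a measure on the smaller ball whose density converges uniformly to that of $Z$. Since $a$ is arbitrary, $\Psi_i(Z)\to Z$ in total variation. Now apply $F$. ∎

## Appendix B. Proofs of Lemmas 4.2 and 4.3

**Proof of Lemma 4.2.** (i) Write $X=X_t(P)$. By (2), $X=\Pi X$. Hence, for unit $u$,

$$
D\langle u,X\rangle^2\le D\|\Pi u\|^2\|X\|^2\le\|X\|^2+A^2(D\|\Pi u\|^2-1)_+ .
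$$

Taking expectations proves the router case. For the output signature, $u$ is a matrix, and $\|\Pi u\|^2$ is a convex combination of the same quantities for its normalized columns. Convexity of $(\cdot)_+$ gives the same bound.

(ii) Put $Y=d_0\langle u,x\rangle^2$. Since $a_+\le e^{a-1}$ for every real $a$,

$$
\mathbb E_t\Big(\frac Y{\log T}-1\Big)_+\le\frac{\mathbb E_te^{Y-\log T-1}}{\log T}\le\frac1T .
$$

(iii) By the chain rule, $\langle u,X\rangle=\langle r,q\rangle$ for a vector $q$ that does not depend on the label. Cauchy–Schwarz gives

$$
|\mathbb E_t\langle r,q\rangle|^2\le\mathbb E_t\|\mathbb E_t[r\mid\text{input}]\|^2\cdot\mathbb E_t\|q\|^2 .
$$

The claim follows because $\mathbb E_t\langle r,q\rangle^2\ge\sigma^2\mathbb E_t\|q\|^2$. ∎

**Proof of Lemma 4.3.** The derivative of $f_j$ with respect to the routing value $\langle w_s,x_j\rangle$ is $G_j^{(s)}(\mathbf 1\{s\in J_j\}E_s(x_j)-f_j)$. Its sum over $s\in P$ is

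$$
(f_j-m_jf_j^P)-(1-m_j)f_j=m_j(f_j-f_j^P).
$$

Therefore $\sum_{s\in P}\nabla_{w_s}\ell=X_t(P)$.

For the output signature, $\nabla_{W_s}\ell=\sum_{j:s\in J_j}G_j^{(s)}\delta_jh_s(x_j)^\top$. Multiplying on the right by $W_s^{(0)\top}$ and summing over $s\in P$ again gives $X_t(P)$. In both cases, summing over $t$ completes the proof. ∎

## Appendix C. Proof of Lemma 4.4

Number the steps of the block from $1$, and omit $P$. Define

$$
Y_t=w+\sum_{i\le t}X_i,\qquad Y^*=\max_{t\ge0}\|Y_t\|,\qquad S=\sqrt{\|w\|^2+V},\qquad U=\frac{V+\nu A^2|\mathcal I|}{D}.
$$

Then

$$
\|Y_t\|^2=\|w\|^2+\sum_{i\le t}\|X_i\|^2+2\sum_{i\le t}\langle Y_{i-1},X_i\rangle. \tag{4}
$$

**The squared terms.** The differences $\|X_t\|^2-Q_t$ are bounded by $A^2$ and have conditional variance at most $A^2Q_t$. Lemma A.1 gives

$$
\Big|\sum_t\|X_t\|^2-V\Big|\le2A\sqrt{LV}+3A^2L\le2\Xi S+3\Xi^2. \tag{5}
$$

**The cross terms.** Consider the $N$ levels $y=2^i(\|w\|+A)$, $0\le i<N$, which are determined before the block. For each level, put

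$$
\zeta_t=\frac{\langle Y_{t-1},X_t\rangle}{\max\{y,\|Y_{t-1}\|\}} .
$$

This is the inner product of $X_t$ with a vector of norm at most one that is determined by the past. Thus $|\zeta_t|\le A$, and $\sum_t\mathbb E_t\zeta_t^2\le U$ by Assumption 4.1. The definition of $\rho_t$ and Cauchy–Schwarz give $\sum_t|\mathbb E_t\zeta_t|\le\sqrt{R_{\mathcal I}U}$. Applying Lemma A.1 to $\zeta_t-\mathbb E_t\zeta_t$ yields

$$
\max_t\Big|\sum_{i\le t}\zeta_i\Big|\le2\sqrt{LU}+6AL+\sqrt{R_{\mathcal I}U}\le6\Xi. \tag{6}
$$

The probability that (5) fails, or that (6) fails at some level, is at most $2N(N+1)e^{-L}\le p/(2|\mathcal P|)$. Suppose neither happens.

Since $Y^*\le\|w\|+AT$, some level is at least $Y^*$. The smallest such level satisfies $y\le2Y^*+A\le2Y^*+\Xi$. For this level, $\langle Y_{t-1},X_t\rangle=y\zeta_t$ at every step. Hence the last term of (4) is at most $24\Xi Y^*+12\Xi^2$ in absolute value.

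**Combining the bounds.** Maximizing (4) over $t$ gives

$$
Y^{*2}\le S^2+2\Xi S+15\Xi^2+24\Xi Y^* .
$$

It follows that $Y^*\le24\Xi+(S^2+2\Xi S+15\Xi^2)^{1/2}\le S+28\Xi$, which proves the upper bound.

At the last step of the block, (4) and (5) now give $\|Y_t\|^2\ge S^2-26\Xi S-687\Xi^2$. If $S\le50\Xi$, the lower bound is trivial. Otherwise,

$$
S-\|Y_t\|\le26\Xi+687\Xi^2/S\le50\Xi. \qquad\blacksquare
$$

## Appendix D. Proofs of Theorem 4.5 and Corollary 4.6

Apply Lemma 4.4 to each $P$, over the whole run, with $w=0$. Then $V=T\bar Q(P)$ and

$$
C_0\Xi\le\sqrt T\Big(\varepsilon\sqrt{\bar Q(P)}+\chi\Big).
$$

Lemma 4.3 and a union bound give (3), with failure probability at most $p/2$. Since $\|v(\hat P)\|\le\|v(P)\|$ for every $P\in\mathcal P$,

$$
(1-\varepsilon)\sqrt{\bar Q(\hat P)}-\chi\le(1+\varepsilon)\sqrt{\bar Q(P)}+\chi .
$$

For $\varepsilon\le1/2$, rearranging proves the second claim of Theorem 4.5.

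For Corollary 4.6, use $P=\{s\}$ and $w=-w_s^{(0)}/\eta$. Then $w+\sum_tX_t(P)=-w_s^{(T)}/\eta$, and the same bound on $\Xi$ applies. ∎

## Appendix E. Proofs of Theorem 4.7 and Corollary 4.8

**Proof of Theorem 4.7.** Apply Lemma 4.4 to each $P$ over the last $T'$ steps, with $w=\sum_{t\le T-T'}X_t(P)$. These events and (3) hold together with probability at least $1-p$.

(i) Here $C_0\sqrt{(L+R^{\rm last})/D}\le C_0\sqrt{2c_0}=1/2$. With $V=T'Q^{\rm last}(P)$, Lemmas 4.3 and 4.4 give

$$
\frac{\|v(P)\|}\eta\ge\sqrt V-\frac12\Big(\sqrt V+A\sqrt{\nu T'}\Big)-C_0AL .
$$

Rearranging proves (i).

(ii) Now $\varepsilon\le C_0\sqrt{c_0(1+\Lambda)}\le\sqrt\Lambda/2$. By (1) and (3), every $P\in\mathcal P$ satisfies

$$
\frac{\|v(\hat P)\|}{\eta\sqrt T}\le\frac32\sqrt{\Lambda\bar Q(P)}+\frac A2\sqrt{\Lambda\nu}+\frac{C_0AL}{\sqrt T}.
$$

Substitute this in (i), and use $T/T'\le\Lambda$ and $\Lambda\ge1$. ∎

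**Proof of Corollary 4.8.** (i) Put $q_j=H(f_j-f_j^P)$, so the prediction changes by $\sum_jq_j$. Since $\delta_j=H^\top r$, we have $X_t(P)=\sum_jm_j\langle r,q_j\rangle x_j$. Conditioning on the input gives

$$
Q_t(P)\ge\lambda\kappa^2\sigma^2\,\mathbb E_t\sum_j\|q_j\|^2\ge\frac{\lambda\kappa^2\sigma^2}{n}\mathcal E_t(P).
$$

For one unit token, $m_1\le1$ gives $Q_t(P)\le\mathbb E_t\langle r,q_1\rangle^2\le K\sigma^2\mathcal E_t(P)$.

(ii) The gates and features are fixed, so $\sum_je_j(P)$ is the prediction change of the first checkpoint. Also $\|X_t(P)\|^2=\|r\|^2\|\sum_je_j(P)\|^2$. Conditioning on the input proves the claim.

(iii) Overturning a margin greater than $\gamma$ requires a prediction change of squared norm at least $\gamma^2/2$. Apply Markov's inequality. ∎

## Appendix F. Proof of Theorem 4.9

Both constructions use constant experts, with $h_s\equiv1$, and tokens in the cube $\{\pm d^{-1/2}\}^d$. A uniform token has $\mathbb E\,xx^\top=I/d$. The same is true conditionally on the sign of its first coordinate.

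### F.1 Proof of part (a)

**The layer and tasks.** All $k$ experts are selected, and the routers start at zero. Expert $s$ outputs the $s$-th standard basis vector of $\mathbb R^k$. Let $\tau=e^{-k/(16d)}$. A task is indexed by $\omega\in\{\pm1\}^k$ with $\langle\omega,\mathbf 1\rangle=0$.

An example consists of a uniform token $x$, a uniform label $y\in\{\pm1\}$, and a readout vector

$$
\varphi\sim\mathcal N(0,\Sigma_\omega),\qquad\Sigma_\omega=I-\frac{\mathbf 1\mathbf 1^\top}k-(1-\tau)\frac{\omega\omega^\top}k .
$$

These three are independent. The prediction is $\hat y=\langle\varphi,f\rangle$ and the loss is $1-y\hat y$.

To make the gradients bounded, replace $\varphi$ by zero when $\|\varphi\|>\log T$. Then $A=2\log T$ is valid. With probability tending to one as $T\to\infty$, this changes no training example. The symmetry of $y$ gives $R=0$.

**The damages.** At zero routers, $\nabla_{w_s}\ell=-y\varphi_sx/k$. Let $\zeta=2\mathbf 1_P-\mathbf 1$. Without truncation, for $|P|=k/2$ and unit $u$,

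$$
Q(P)=\frac1{4k}\Big(1-(1-\tau)\frac{\langle\zeta,\omega\rangle^2}{k^2}\Big),\qquad\mathbb E\langle u,X(P)\rangle^2=\frac{Q(P)}d .
$$

The minimum damage is $\tau/(4k)$. Call $P$ *successful* if $|\langle\zeta,\omega\rangle|>k/\sqrt2$. An unsuccessful set has damage at least $1/(8k)$.

Choose $T$ large and then $\eta$ small. By continuity, these formulas hold at every step with arbitrarily small relative error. Thus Assumption 4.1 holds with $D=d/2$ and $\nu=0$, and every unsuccessful set has damage ratio at least $1/(3\tau)$.

**The information in the checkpoints.** Condition on the tokens and labels, and use the untruncated $\varphi_t$. With probability tending to one, $\Gamma=\sum_tx_tx_t^\top$ is invertible.

The $k\times d$ matrix of router displacements always has columns in $\mathbf 1^\perp$. As $\eta\to0$, this matrix times $k/\eta$ converges to $\sum_ty_t\varphi_tx_t^\top$, in $C^1$ on compact sets of $(\varphi_t)$. The limit is a linear map onto the space of matrices with columns in $\mathbf 1^\perp$. By Lemma A.2, the laws converge in total variation. It therefore suffices to bound the success probability of a rule that observes the limit.

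The limit has the law of $Z\Gamma^{1/2}$, where $Z$ has $d$ independent $\mathcal N(0,\Sigma_\omega)$ columns. Take as reference the same law with $\tau=1$, which does not depend on $\omega$. The KL divergence from the reference is

$$
\frac d2(\tau-1-\log\tau)\le\frac k{32}.
$$

Draw $\omega$ uniformly. Under the reference law, the rule's output is independent of $\omega$. Since $\langle\zeta,\omega\rangle=2\sum_{s\in P}\omega_s$, Hoeffding's inequality bounds its success probability by $2e^{-k/8}$. Under the true law, Fano's inequality bounds the success probability by

$$
\frac{k/32+\log2}{k/8-\log2}<0.46\qquad(k\ge40).
$$

Make the approximation errors smaller than $0.04$. Then the rule fails with probability at least $1/2$ on average over $\omega$, and hence for some $\omega$. ∎

### F.2 Proof of part (b)

Let $\mu=c_0\Lambda/1600\ge2$ and $\alpha=\mu d/T$. The construction also has a scale parameter $M$. Below, $o(1)$ denotes a quantity that can be made smaller than any prescribed constant by first taking $T$ to be a sufficiently large polynomial in $d$ and $\Lambda$, and then taking $M$ large.

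**The layer.** Experts 1 and 3 output the scalar $M$, and experts 2 and 4 output $-M$. Routing is top-2, normalized over the selected experts. With $\mathbf e$ the first basis vector, the routers are

$$
w_{1,2}=\sqrt d\,\mathbf e\pm a_+/M,\qquad w_{3,4}=-\sqrt d\,\mathbf e\pm a_-/M,
$$

and initially $a_+=a_-=0$. The loss is $\frac12(f-y)^2$, the batch size is one, and $\eta=2\alpha/M^2$.

Call the sign of a token's first coordinate its *side*. While $\|a_\pm\|<M$, the positive side selects $\{1,2\}$ and the negative side selects $\{3,4\}$. Let $a$ be the vector belonging to the token's side. Then $f=M\tanh(\langle a,x\rangle/M)$, and SGD preserves the form of the routers, with

$$
a\leftarrow a-\alpha(f-y)\operatorname{sech}^2(\langle a,x\rangle/M)\,x. \tag{7}
$$

For an expert $s$ on that side,

$$
X_t(\{s\})=\pm\tfrac M2(f-y)\operatorname{sech}^2(\langle a,x\rangle/M)\,x, \tag{8}
$$

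and $X_t(\{s\})=0$ for the other two experts.

**The tasks.** A fair coin declares one side *rare*, with probability $\pi=\mu^{-2}$. The other side is *common*, with $\pi=1-\mu^{-2}$. Tokens are uniform within each side.

Labels are $y=\langle b,x\rangle+\xi$. On the common side, $b=0$. On the rare side, $b\sim\mathcal N(0,\alpha\beta I)$ is drawn once for the task, where $\beta$ solves

$$
\beta(1-e^{-1/\mu})^2+\frac{1-e^{-2/\mu}}2=\frac{1-e^{-2(\mu-1/\mu)}}2=:s_0. \tag{9}
$$

We have $s_0\ge0.47$. Since $1-e^{-1/\mu}\ge1/(2\mu)$, we also have $0\le\beta\le2\mu^2$.

The noise $\xi$ is a standard Gaussian clipped to $[-\log T,\log T]$, so its variance $\sigma^2$ lies in $[0.9,1]$. With probability $1-o(1)$, no training example is clipped. We may therefore study the trajectory with Gaussian noise.

**Step 1: the checkpoints hide which side is rare.** As $M\to\infty$, recursion (7) tends to

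$$
a-b\leftarrow(I-\alpha xx^\top)(a-b)+\alpha\xi x. \tag{10}
$$

Fix one side and condition on the tokens. Let $\Phi$ be the product of the matrices $I-\alpha x_tx_t^\top$ over that side's steps, with later steps on the left. Since $(I-\alpha xx^\top)^2=I-\alpha(2-\alpha)xx^\top$, the covariance of the noise in (10) telescopes. The final value of $a/\sqrt\alpha$ is a centered Gaussian with covariance

$$
\Sigma=\beta_{\rm side}(I-\Phi)(I-\Phi)^\top+\frac{I-\Phi\Phi^\top}{2-\alpha},
$$

where $\beta_{\rm side}$ is $\beta$ on the rare side and zero on the common side. The two sides are conditionally independent.

Independence of the tokens gives

$$
\mathbb E\Phi=(1-\alpha\pi/d)^TI,\qquad\mathbb E\,\Phi\Phi^\top=(1-\alpha(2-\alpha)\pi/d)^TI .
$$

Using $|q_1^T-q_2^T|\le T|q_1-q_2|$ on $[0,1]$, we obtain

$$
\mathbb E\|\Phi-e^{-\pi\mu}I\|_F^2\le4\alpha^2T=4\mu^2d^2/T .
$$

Because $\Phi$ is a contraction and $\beta\le2\mu^2$, equation (9) now gives $\mathbb E\|\Sigma-s_0I\|_F=o(1)$ on both sides. Under (10), the final pair $(a_+,a_-)$ is therefore within $o(1)$ of $\mathcal N(0,\alpha s_0I_{2d})$ in total variation, whichever side is rare.

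For fixed tokens, the endpoint of (7) converges to that of (10) in $C^1$ on compact sets of $(b,\xi_1,\dots,\xi_T)$. The limiting linear map is surjective whenever both matrices $\Sigma$ are invertible, which has probability $1-o(1)$. The condition $\|a_\pm\|<M$ also holds throughout with probability $1-o(1)$. Lemma A.2 transfers the conclusion to the actual run.

The first checkpoint is fixed, and the second is determined by $(a_+,a_-)$. Hence every rule prunes an expert of the common side with probability at least $1/2-o(1)$.

**Step 2: the damages differ by a factor of order $\mu^2$.** Under (10), on each side, $\|a-b\|^2+\alpha^2(T-t)$ is a nonnegative supermartingale. Its initial mean is at most $3\mu^2\alpha d=o(1)$. By the maximal inequality, $\|a-b\|\le1/2$ throughout with probability $1-o(1)$.

Consequently, with probability $1-o(1)$, the actual run satisfies

$$
|f-\langle b,x\rangle|\le0.51,\qquad\operatorname{sech}^4(\langle a,x\rangle/M)\ge0.99
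$$

at all steps and for all tokens. By (8), an expert $s$ on a side of probability $\pi$ then has

$$
0.89\,\frac{M^2\pi}4\le Q_t(\{s\})\le1.27\,\frac{M^2\pi}4,\qquad\mathbb E_t\langle u,X_t(\{s\})\rangle^2\le1.27\,\frac{M^2\pi}{4d}.
$$

Thus Assumption 4.1 holds with $D=d/2$, $\nu=0$ and $A=M\log T$. The damage of a common expert exceeds that of a rare expert by a factor of at least $(\mu^2-1)/1.5\ge\mu^2/2$.

**Step 3: the run has effective length at most $\Lambda$.** Under (10), one step multiplies $\mathbb E\|a-b\|^2$ by $1-\alpha(2-\alpha)\pi/d$ and adds $\alpha^2\pi$. Hence $\mathbb E\|a-b\|^2\le\mathbb E\|b\|^2+\alpha d$ at all times.

By Lemma 4.2(iii), $\rho_t^2\le\mathbb E_t(f-\langle b,x\rangle)^2/\sigma^2$. As $M\to\infty$, this bound tends to

$$
\frac1{\sigma^2d}\sum_{\text{sides}}\pi\|a-b\|^2 ,
$$

whose expectation is at most $(\alpha+\mu^{-2}\alpha\beta)/\sigma^2<4\alpha$.

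Summing over the whole run gives expectation at most $8\mu D$. Summing over the last $T'\le2T/\Lambda$ steps gives at most $16\mu D/\Lambda$. By Markov's inequality and the choice of $\mu$, both $R\le c_0\Lambda D$ and $R^{\rm last}\le c_0D$ hold with probability at least $0.98-o(1)$.

The events of the three steps hold together with probability at least $0.48-o(1)\ge0.4$, averaged over the random task. Some fixed task therefore attains this probability. On that task the damage ratio is at least $\mu^2/2=c\Lambda^2$, with $c=\frac12(c_0/1600)^2$. ∎
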